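# A policy iteration algorithm that reduces constrained Markov decision processes with bounded occupation ratios to linear programs with N + 2 rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the exact solution of a discounted cost Markov decision process with known data, $n$ states, $m$ state–action pairs and $N$ inequality constraints. We assume that the discounted occupation of each state is positive and varies across policies by at most a given factor $\kappa$. Such a factor exists if the initial distribution has full support, or if every policy gives an irreducible chain.

We develop a policy iteration algorithm that stops within $m-n+1$ iterations. It solves $O(m^2n^2\log(2m\kappa))$ linear programs having only $N+2$ rows, and its remaining work is polynomial in $m$, $N$ and $\log\kappa$. These bounds do not involve the costs, the thresholds, a Slater constant or the Lagrange multipliers. An optimal policy can therefore be found in $e^{O(\sqrt{N\log N})}\,\mathrm{poly}(m,\log\kappa)$ expected arithmetic operations. For a fixed discount factor and a uniform initial distribution, this bound is strongly polynomial up to $N=O(\log^2m/\log\log m)$, whereas parametric search requires constant $N$. A bound polynomial in $N$ would give one for general linear programming.

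*Keywords:* Constrained Markov decision processes; Infinite horizon discounted cost criterion; Policy iteration; Strongly polynomial algorithm; Fixed-parameter tractability

## 1. Introduction

This article is concerned with the work needed to solve a constrained Markov decision process (C-MDP) that has several inequality constraints. The theory of C-MDPs is developed in [1]. Bhatnagar [2], following the single-constraint scheme of Borkar [3], proposed an actor–critic algorithm for the discounted problem with multiple constraints. It combines an approximate policy iteration with a search for the Lagrange multipliers, and its guarantees are asymptotic and local.

Behind such schemes lies a question that remains even when the model is known and the critic is exact: does policy iteration keep its efficiency when constraints are added?

Without constraints, Ye [4] proved that policy iteration is strongly polynomial at a fixed discount factor. That is, its number of arithmetic operations is polynomial in the numbers of states and actions, whatever the data. Sharper bounds appear in [5,6], logarithmic dependence on the effective horizon in [7], faster exact algorithms in [8], and results for robust MDPs in [9].

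With $N$ constraints, the guarantees known to us are much weaker.

- Multidimensional parametric search [10,11], applied to policy iteration, is strongly polynomial when $N$ and the discount factor are fixed. The degree of the polynomial grows linearly with $N$.
- The bounds of [12,13] depend on the conditioning of the whole constraint matrix. This matrix contains the constraint costs, which are arbitrary.
- The extension of Ye's argument in [14] depends on the smallest positive coordinate of a basic feasible solution. In a C-MDP, a randomization probability can make this arbitrarily small.
- For block-separable programs with $N$ linking rows, the degree can be made independent of $N$, with a factor at least exponential in $N$ [15,16]. These methods use the independence of the blocks, which controlled transitions destroy.

Following the multiplier continuously does not help either. Example 1 below shows that an actor doing so can pass through exponentially many policies.

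We show that, when state occupations vary across policies by at most a factor $\kappa$, **the $n$ equations of the dynamics can be replaced by two linear inequalities**. More precisely, the C-MDP is solved exactly through polynomially many linear programs with $N+2$ rows, where the polynomial is in $m$ and $\log\kappa$. The resulting operation count has degree independent of $N$ and a leading factor subexponential in $N$. Conversely, a C-MDP with one state already contains linear feasibility with $N-1$ equations. Under the irreducibility assumption of [2], our bound holds for every initial distribution and does not deteriorate as the discount factor tends to one.

The algorithm does not search over multipliers. It generates signed occupation measures that are better than optimal and only slightly negative, and it rounds them to deterministic policies. In the analysis, one hyperplane separates all these measures from the true ones. This hyperplane defines an unconstrained MDP that the algorithm never sees. Each iteration permanently removes a suboptimal action of that MDP.

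The action elimination count is due to Ye [4]; see [14] for a general form. Obtaining exact solutions from approximate solves with shifted costs is the approach of [8] in the unconstrained case. Aggregating many inequalities into one is a standard device [17], as is combining the answers from an unsuccessful ellipsoid run [18,19]. Our contribution is the relaxation centred at the current policy, together with the separation argument that makes elimination work with unknown multipliers.

Our results concern a known model and exact arithmetic. They do not address sampling or approximate critics. They also leave open the case of reducible chains with a general initial distribution, where parametric search still applies for fixed $N$.

Section 2 sets up the problem. Section 3 describes the algorithm and Section 4 analyses it. Section 5 has some closing remarks.

## 2. The framework and problem formulation

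Let $S$ be a set of $n$ states, let $A(i)$ be the finite set of actions in state $i$, and put $m=\sum_i|A(i)|$. The transition probabilities are $p(i,a,j)$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\beta$. We write SDP and SRP for stationary deterministic and stationary randomized policy.

If $X_t$ and $Z_t$ denote the state and action at time $t$, the occupation measure of a policy $\pi$ and its state marginal are

$$x^\pi(i,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^{\pi}(X_t=i,Z_t=a),\qquad d^\pi(i)=\sum_a x^\pi(i,a).$$

Given real cost vectors $c,g_1,\dots,g_N\in\mathbb R^m$ and real thresholds $\alpha_1,\dots,\alpha_N$, the C-MDP is

$$\text{minimize } c\cdot x^\pi\quad\text{subject to}\quad g_k\cdot x^\pi\le\alpha_k,\quad k=1,\dots,N. \tag{1}$$

We do not assume that (1) is feasible.

Let $\mathcal A\subset\mathbb R^m$ be the affine space defined by the flow equations

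$$\sum_a x(j,a)-\gamma\sum_{i,a}p(i,a,j)x(i,a)=(1-\gamma)\beta(j),\qquad j\in S, \tag{2}$$

and let $\mathcal P=\{x\in\mathcal A:x\ge0\}$. For an SDP $\mu$, we call the coordinates $x(i,a)$ with $a\ne\mu(i)$ *off-policy*. We use two standard facts [1, Chapter 3].

**(F1)** For any SDP $\mu$, every assignment of real values to the off-policy coordinates extends to exactly one point of $\mathcal A$. This holds because $I-\gamma P_\mu$ is invertible, where $P_\mu$ is the transition matrix of $\mu$.

**(F2)** The set $\mathcal P$ consists of the occupation measures of all policies, and is the convex hull of those of the SDPs. Each $x\in\mathcal P$ is realized by an SRP with $\pi(i,a)\propto x(i,a)$.

**Assumption 1.** An integer $\kappa\ge1$ is given such that

$$0<d^\mu(i)\le\kappa\,d^\sigma(i)\qquad\text{for all } i\in S \text{ and all SDPs }\mu,\sigma.$$

By (F2), the same inequalities hold between the state marginals of any two points of $\mathcal P$.

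**Lemma 1.** *Assumption 1 holds in each of the following cases.*

*(a) $\beta_{\min}=\min_i\beta(i)>0$ and $\kappa\ge1/((1-\gamma)\beta_{\min})$.*

*(b) Every SDP gives an irreducible chain and $\kappa\ge n(\gamma p_{\min})^{1-n}$, where $p_{\min}$ is the smallest positive transition probability.*

**Proof.** In case (a), $(1-\gamma)\beta(i)\le d^\mu(i)\le1$. In case (b), (2) gives $d^\mu(j)\ge\gamma p(i,\mu(i),j)d^\mu(i)$. Some state has occupation at least $1/n$, and every other state can be reached from it in at most $n-1$ transitions. Hence $(\gamma p_{\min})^{n-1}/n\le d^\mu(j)\le1$. ∎

Only $\log\kappa$ enters our bounds, so the exponential value in (b) is affordable.

The next example shows the difficulty in following the multiplier. It uses the familiar Klee–Minty folding construction; see [20] for such constructions in MDPs.

**Example 1.** Take $N=1$, states $u_0,w_0,\dots,u_K,w_K$ and uniform $\beta$. The states $u_0,w_0$ are absorbing, with $c(u_0)=1$ and $g_1(w_0)=1$. For $k\ge1$, the controller at $u_k$ moves to either $u_{k-1}$ or $w_{k-1}$, at cost $c(u_k)=(\gamma/4)^k/(1-\gamma)$. From $w_k$ the chain moves to each of these two states with probability $1/2$. All other costs are zero.

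Let $V_\lambda$ be the optimal value function for the cost $c+\lambda g_1$, multiplied by $1-\gamma$. Put $D_k=(4/\gamma)^k(V_\lambda(w_k)-V_\lambda(u_k))$. The Bellman equation gives

$$D_0=\lambda-1,\qquad D_k=2|D_{k-1}|-1.$$

The optimal action at $u_k$ is determined by the sign of $D_{k-1}$. As $\lambda$ runs through $[0,2]$, all $2^K$ sign patterns occur, on successive intervals of length $2^{1-K}$.

Let $\alpha_1$ be the constraint value of the last of these policies. The optimal multipliers are then exactly the $\lambda\ge2-2^{1-K}$. If the multiplier rises continuously from zero and the actor remains optimal for it, the actor passes through exponentially many policies before the multiplier is optimal. Here $\kappa=O(n)$ at a fixed discount factor.

## 3. The constrained policy iteration algorithm

### 3.1. The relaxed problems

It costs nothing to treat a more general problem. Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and consider minimizing $f$ over $\mathcal P$. Problem (1) is the case

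$$f(x)=\begin{cases}c\cdot x,& g_k\cdot x\le\alpha_k\text{ for all }k,\\+\infty,&\text{otherwise.}\end{cases} \tag{3}$$

Fix an enumeration $x_1,\dots,x_m$ of the coordinates. The *least point* of a polytope is the point with finite $f$ that lexicographically minimizes $(f(x),x_1,\dots,x_m)$. It exists and is unique unless $f\equiv+\infty$ on the polytope, in which case we call the polytope *infeasible*.

For an SDP $\mu$ and $x\in\mathcal A$, define $v^\mu(x)\in\mathbb R^n$ by

$$v_i^\mu(x)=\frac{x(i,\mu(i))}{d^\mu(i)}.$$

Let $Y=\{y\in\mathbb R^n:y\ge0,\ \sum_i y_i\le1\}$. For $y\in Y$, let $\mathcal R(\mu,y)$ be the set of $x\in\mathcal A$ whose off-policy coordinates are nonnegative and which satisfy

$$\sum_i\sum_{a\ne\mu(i)}\frac{x(i,a)}{d^\mu(i)}\le n\kappa,\qquad y\cdot v^\mu(x)\ge0. \tag{4}$$

By (F1), this set is a nonnegative orthant cut by two inequalities. The coordinates $x(i,\mu(i))$ may be negative.

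A *query at $(\mu,y)$* computes the least point of $\mathcal R(\mu,y)$, or finds that this set is infeasible.

### 3.2. The algorithm

We use the central-cut ellipsoid method in the following form [18, Theorem 3.2.1]. Fix a rational $\varepsilon\in(0,1)$. The method proposes rational points $y\in\mathbb R^n$, and each is answered with a nonzero rational vector $h$. After $O(n^2+n\log(1/\varepsilon))$ proposals, the points $y'$ of the unit ball that satisfy all the inequalities $h\cdot y'\le h\cdot y$ form a set of volume at most $\varepsilon$. The work and the lengths of the proposals are polynomial in $n$ and in the lengths of $\varepsilon$ and the answers.

Set

$$\eta=\frac1{2mn\kappa^2},\qquad M=3n\kappa^3,\qquad \rho=\frac{\eta}{2M},\qquad \varepsilon=\Big(\frac{\rho}{2n}\Big)^n.$$

Start with any SDP $\mu$. One iteration consists of the following steps.

**Step 1 (critic).** Invert $I-\gamma P_\mu$. Compute $d^\mu$, and express every coordinate of $x\in\mathcal A$ as an affine function of the off-policy coordinates. For problem (1), the resulting coefficients of $c\cdot x$ and $g_k\cdot x$ are the $N+1$ advantage functions of $\mu$.

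**Step 2 (search over state weights).** Run the ellipsoid method. Answer a proposal $y\notin Y$ with the outer normal of a violated inequality of $Y$. For $y\in Y$, make the query at $(\mu,y)$.

- If $\mathcal R(\mu,y)$ is infeasible, stop and report infeasibility.
- If its least point $x$ is nonnegative, stop and return $x$.
- Otherwise, round each coordinate of $v^\mu(x)$ up to a multiple of $\eta$, obtaining a vector $h$. Record $(x,h)$. If $h=0$, go to Step 3; if not, answer with $h$.

**Step 3 (averaging).** Let $(x^l,h^l)$ be the pairs recorded in this iteration. Find weights $\omega_l\ge0$ with

$$\sum_l\omega_l=1,\qquad \sum_l\omega_lh^l\ge-\eta\mathbf 1, \tag{5}$$

and put $\bar x=\sum_l\omega_lx^l$.

**Step 4 (actor).** Form

$$x'=\frac{\bar x+2\eta\,x^\mu}{1+2\eta}.$$

Choose $\mu'(i)\in\arg\max_a x'(i,a)$ for each $i$, and replace $\mu$ by $\mu'$.

The real-valued costs enter only through the queries. The ellipsoid method and the system (5) see only the rounded vectors $h$.

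## 4. Convergence analysis

We first show that the algorithm is well defined. We then bound its number of iterations, and finally its arithmetic cost. Assumption 1 is in force through Corollary 1.

**Lemma 2.** *For every SDP $\mu$ and every $y\in Y$, the set $\mathcal R(\mu,y)$ is a polytope containing $\mathcal P$. Each of its points satisfies $\|v^\mu(x)\|_\infty\le2n\kappa^3$.*

**Proof.** Let $x\in\mathcal P$. Then $\sum_a x(i,a)\le\kappa d^\mu(i)$ for each $i$, which gives the first inequality in (4). The second holds because $y\ge0$ and $x\ge0$. Boundedness follows from the first inequality and (F1).

Now let $x\in\mathcal R(\mu,y)$. For $a\ne\mu(i)$, let $\mu^{ia}$ be the SDP obtained from $\mu$ by using $a$ in state $i$. Its occupation measure has exactly one nonzero off-policy coordinate, namely $(i,a)$, with value $d^{\mu^{ia}}(i)$. By (F1),

$$x=x^\mu+\sum_i\sum_{a\ne\mu(i)}\frac{x(i,a)}{d^{\mu^{ia}}(i)}\big(x^{\mu^{ia}}-x^\mu\big).$$

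The coefficients are nonnegative. By Assumption 1 and (4), their sum is at most $n\kappa^2$.

We have $v^\mu(x^\mu)=\mathbf 1$ and $0\le v^\mu_j(x^\sigma)\le\kappa$ for every SDP $\sigma$. Hence $|v^\mu_j(x)|\le1+n\kappa^3\le2n\kappa^3$. ∎

Since $\mathcal P\subset\mathcal R(\mu,y)$, both stopping rules are correct. An infeasible relaxation shows that $\mathcal P$ is infeasible. A least point of the relaxation that lies in $\mathcal P$ is also the least point of $\mathcal P$.

**Lemma 3.** *Whenever Step 3 is reached, the system (5) has a solution, and the point $x'$ of Step 4 belongs to $\mathcal P$.*

**Proof.** If some $h^l$ is zero, put all the weight on it. Otherwise the ellipsoid method has run to completion. Consider

$$Y_0=\{y'\in Y: h^l\cdot y'\le0\text{ for all }l\}.$$

If $h^l$ was the answer to the proposal $y^l\in Y$, then rounding upwards gives

$$h^l\cdot y^l\ge v^\mu(x^l)\cdot y^l\ge0.$$

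Thus $Y_0$ satisfies the cuts made inside $Y$. It also satisfies those made outside $Y$, and it lies in the unit ball. So its volume is at most $\varepsilon$. In particular, at least one pair was recorded.

Suppose that (5) has no solution. By the minimax theorem, there is a probability vector $y^*$ with $h^l\cdot y^*<-\eta$ for all $l$. Lemma 2 gives $\|h^l\|_\infty\le M$. For every $y\in Y$ we therefore have

$$h^l\cdot\big((1-\rho)y^*+\rho y\big)<-\eta/2+\rho M=0.$$

Hence $Y_0$ contains a translate of $\rho Y$. Its volume is then at least $\rho^n/n!>\varepsilon$, a contradiction.

Finally, $\bar x\in\mathcal A$ and its off-policy coordinates are nonnegative. By (5) and the rounding, $v^\mu(\bar x)\ge-2\eta\mathbf 1$. Hence $\bar x+2\eta x^\mu\ge0$, and $x'\in\mathcal P$. ∎

The next lemma supplies a single measure of progress for a whole run. It is used only in the analysis.

**Lemma 4.** *Suppose that the algorithm completes $T\ge1$ iterations without stopping. Then there is a vector $\Delta\ge0$ in $\mathbb R^m$, with at most $m-n$ positive coordinates, such that $\Delta\cdot x<0$ for every point $x$ recorded in these iterations.*

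**Proof.** We first find a convex set $\mathcal C$ that contains all the recorded points and is disjoint from $\mathcal P$.

If $\mathcal P$ is infeasible, take $\mathcal C=\{x:f(x)<\infty\}$.

Otherwise let $x^*$ be the least point of $\mathcal P$. Let $\mathcal C$ be the set of $x$ for which $(f(x),x_1,\dots,x_m)$ is lexicographically strictly smaller than the corresponding vector for $x^*$. This set is disjoint from $\mathcal P$. A recorded point is the least point of a set containing $x^*$, and it differs from $x^*$ because it has a negative coordinate. So it belongs to $\mathcal C$.

To check convexity, take a proper convex combination of two points of $\mathcal C$. If either point has $f<f(x^*)$, so does the combination. Otherwise both points have $f=f(x^*)$ and coordinate vectors lexicographically smaller than $x^*$. The combination then has $f\le f(x^*)$ and a lexicographically smaller coordinate vector. In both cases it lies in $\mathcal C$.

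It follows that the convex hull of the finitely many recorded points is a polytope disjoint from $\mathcal P$. By strict separation, there is $\ell\in\mathbb R^m$ such that

$$\ell\cdot x<\ell_0:=\min_{z\in\mathcal P}\ell\cdot z$$

for every recorded $x$. Let $\Delta\ge0$ be the reduced cost vector of an optimal dual solution to this linear program. Then

$$\Delta\cdot x=\ell\cdot x-\ell_0\qquad\text{for all }x\in\mathcal A,$$

so $\Delta\cdot x<0$ at the recorded points.

By (F2), the minimum is attained at $x^\sigma$ for some SDP $\sigma$. Since $\Delta\cdot x^\sigma=0$ and $d^\sigma>0$, we have $\Delta(i,\sigma(i))=0$ in all $n$ states. ∎

For this vector $\Delta$ and any SDP $\mu$, write

$$r(\mu)=\Delta\cdot x^\mu=\sum_i d^\mu(i)\,\Delta(i,\mu(i)).$$

This is the suboptimality of $\mu$ in the unconstrained MDP with cost $\ell$.

**Lemma 5.** *In each of the $T$ iterations of Lemma 4, the old policy $\mu$ and the new policy $\mu'$ satisfy*

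$$0\le r(\mu')<\frac{r(\mu)}{n\kappa}.$$

**Proof.** The point $\bar x$ is an average of recorded points, so $\Delta\cdot\bar x<0$. Therefore

$$\Delta\cdot x'<2\eta\,r(\mu).$$

By Lemma 3, $x'\in\mathcal P$. The choice of $\mu'$ and Assumption 1 give

$$x'(i,\mu'(i))\ge\frac1m\sum_a x'(i,a)\ge\frac{d^{\mu'}(i)}{m\kappa}.$$

Thus $x^{\mu'}\le m\kappa\,x'$ in every coordinate. Since $\Delta\ge0$,

$$0\le r(\mu')\le m\kappa\,\Delta\cdot x'<2\eta m\kappa\,r(\mu)=\frac{r(\mu)}{n\kappa}.\qquad∎$$

**Theorem 1.** *Under Assumption 1, and for any convex lower semicontinuous $f$, the algorithm stops within $m-n+1$ iterations. Each iteration makes $O(n^2\log(2m\kappa))$ queries. The algorithm returns the least point of $\mathcal P$, or correctly reports that $\mathcal P$ is infeasible.*

**Proof.** Correctness was noted after Lemma 2. The number of queries follows from $\log(1/\varepsilon)=O(n\log(2m\kappa))$.

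Suppose that $T\ge1$ iterations are completed, starting from the policies $\mu_1,\dots,\mu_T$ respectively. Take $\Delta$ from Lemma 4. By Lemma 5, $r(\mu_t)>0$ for each $t\le T$. Choose a state $i_t$ such that, with $a_t=\mu_t(i_t)$,

$$d^{\mu_t}(i_t)\,\Delta(i_t,a_t)\ge\frac{r(\mu_t)}n>0.$$

Any SDP $\sigma$ with $\sigma(i_t)=a_t$ then satisfies

$$r(\sigma)\ge d^\sigma(i_t)\,\Delta(i_t,a_t)\ge\frac{r(\mu_t)}{n\kappa}.$$

By Lemma 5, none of $\mu_{t+1},\dots,\mu_T$ can be such a policy. The pairs $(i_t,a_t)$ are therefore distinct, and $\Delta$ is positive at each of them. Lemma 4 gives $T\le m-n$. ∎

We now return to problem (1). By a *linear program with $q$ rows* we mean a problem $\min\{b\cdot z:Bz=e,\ z\ge0\}$ with $q$ equations. Those that arise below have bounded feasible sets. To solve one is to report infeasibility or to return an optimal dual solution, which also gives the optimal value.

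**Theorem 2.** *Under Assumption 1, problem (1) can be solved with*

$$O\big(m^2n^2\log(2m\kappa)\big)$$

*linear programs, each having $N+2$ rows and at most $m+N+2$ columns, and $\mathrm{poly}(m,N,\log\kappa)$ further arithmetic operations and comparisons.*

*The output is either a correct report of infeasibility, or an optimal SRP with at most $N$ randomizations together with optimal Lagrange multipliers. For rational data, the encoding length of each linear program is polynomial in the input length and $\log\kappa$.*

**Proof.** Apply Theorem 1 to the function (3).

*The queries.* Use the off-policy coordinates as variables. Apart from nonnegativity, a query involves only the $N$ constraints of (1) and the two inequalities (4). Adding slack variables gives a system with $N+2$ rows.

Minimize $c\cdot x,x_1,\dots,x_m$ in turn; each is an affine function of the variables. After each minimization, delete the columns with positive reduced cost. By complementary slackness, the remaining feasible set is exactly the optimal face, so no rows need to be added. The last $m$ optimal values are the coordinates of the least point. A query thus takes at most $m+1$ linear programs, and Theorem 1 gives the stated total.

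*The remaining work.* Step 1, Step 4 and the construction of each program take polynomially many operations. By Lemma 2, each rounding can be done by bisection with $O(\log(M/\eta))$ comparisons.

The ellipsoid method and the system (5) involve only rationals of length polynomial in $n$ and $\log(2m\kappa)$. In particular, an ordinary polynomial time linear programming algorithm [18] solves (5) within the stated bound.

Only an SDP is carried from one iteration to the next. Every program is formed from the input, one matrix inverse and one proposal $y$. This proves the claim on encoding lengths.

*The output.* The returned point $x^*$ is a vertex of the feasible set of (1). That set has a standard form description with $n+N$ equations, so $x^*$ has at most $n+N$ positive coordinates. Every state has positive occupation. The SRP given by (F2) therefore uses at most $N$ actions beyond one per state.

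Let $\lambda\ge0$ be the multipliers of the $N$ constraints in the first linear program of the final query $(\mu,y)$. By duality,

$$\min_{x\in\mathcal R(\mu,y)}\Big[c\cdot x+\sum_k\lambda_k(g_k\cdot x-\alpha_k)\Big]=c\cdot x^*.$$

The minimum over the smaller set $\mathcal P$ is at least as large, and by weak duality it is no larger. Hence $\lambda$ is optimal for (1). ∎

A linear program in $q$ variables with $s$ inequalities can be solved in $e^{O(\sqrt{q\log q})}\,\mathrm{poly}(s)$ expected arithmetic operations [21,22,23]. It can be solved deterministically in $q^{O(q)}s$ operations [24]. Applying these algorithms to the duals of our programs gives the following.

**Corollary 1.** *Under Assumption 1, for $N\ge1$, problem (1) can be solved exactly in*

$$e^{O(\sqrt{N\log N})}\,\mathrm{poly}(m,\log\kappa)$$

*expected arithmetic operations, or deterministically in $N^{O(N)}\,\mathrm{poly}(m,\log\kappa)$ operations. The degrees of the polynomials are absolute constants.*

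*If $\log\kappa$ is polynomially bounded in $m$, the first bound is polynomial in $m$ for $N=O(\log^2m/\log\log m)$, and the second for $N=O(\log m/\log\log m)$.*

By Lemma 1(a), the condition on $\kappa$ holds for a uniform initial distribution whenever $1-\gamma\ge2^{-\mathrm{poly}(m)}$. The transition probabilities and costs may then be arbitrary real numbers. By Lemma 1(b), it holds for irreducible models whenever $\gamma p_{\min}\ge2^{-\mathrm{poly}(m)}$, for any initial distribution.

States with small or zero initial probability can be accommodated at the price of extra rows.

**Corollary 2.** *Consider any instance of (1), without Assumption 1. Let $0<\delta\le1$, and suppose that exactly $s$ states have $\beta(i)<\delta$. An optimal policy can be found, or infeasibility detected, within the bounds of Theorem 2 and Corollary 1 for a model with $n+1$ states, $m+s+1$ state–action pairs, $N+2s$ constraints and*

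$$\kappa=\Big\lceil\frac{s+2}{(1-\gamma)^2\delta}\Big\rceil .$$

**Proof.** Let $E$ be the set of these $s$ states. Add an absorbing state $\partial$, and redirect to it all transitions into $E$. Give each state of $E$ an additional action leading to $\partial$. All new actions have zero costs.

In the flow equations of the new model, take the right-hand side to be $(1-\gamma)\beta(j)$ for $j\in S\setminus E$, and $1$ for $j\in E\cup\{\partial\}$. Under any policy, each state then carries a flow between $(1-\gamma)\delta$ and $(s+2)/(1-\gamma)$. After a common rescaling, these equations have the form (2), and Assumption 1 holds with the stated $\kappa$.

Impose the original equations (2) for $j\in E$ as $2s$ additional inequalities. The restriction of a nonnegative solution to the original pairs lies in $\mathcal P$. Conversely, any $x\in\mathcal P$ extends to a solution: give the new action at $j\in E$ the flow $1-\sum_a x(j,a)\ge0$, and determine the flow at $\partial$ from its equation. This correspondence preserves all costs. ∎

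The dependence on $N$ is already present without dynamics. The following elementary observation has an analogue for robust MDPs in [9].

**Proposition 1.** *Deciding whether $Bz=e,\ z\ge0$ is solvable, where $B$ has $q$ rows, reduces in polynomially many arithmetic operations to a C-MDP with one state, $\kappa=1$ and $q+1$ constraints.*

**Proof.** The system is solvable if and only if there is a probability vector $(z,t)$ with $Bz-te=0$ and $t>0$. Regard its coordinates as the action probabilities in a single state, and minimize $-t$. The $q$ equations are equivalent to the $q+1$ inequalities $Bz-te\le0$ and $-\mathbf 1\cdot(Bz-te)\le0$. ∎

Thus a version of Corollary 1 that is polynomial in $N$ would solve general linear programs in polynomially many arithmetic operations. In the other direction, Theorem 2 transfers every improvement for linear programs with few rows to C-MDPs satisfying Assumption 1.

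**Remark 1.** The proofs of Theorems 1 and 2 use the flow equations only through (F1) and (F2). These facts also hold for the long-run average cost problem over SRPs when every SDP gives an irreducible chain. One sets $\gamma=1$ in (2) and replaces one redundant equation by $\sum_{i,a}x(i,a)=1$; Step 1 then inverts the columns of this system that belong to $\mu$. Lemma 1(b) remains valid with $\gamma=1$. Theorem 2 and Corollary 1 therefore cover this criterion, which is the one considered in [3].

**Remark 2.** If every state is absorbing and has two actions, and $\beta$ is uniform, then $\kappa=1$ and $\mathcal P$ is a cube. Corollary 1 thus also solves linear programs with $N$ arbitrary rows and finite lower and upper bounds on all variables, with a number of operations subexponential in $N$ and polynomial in the number of variables.

## 5. Concluding remarks

We have given a policy iteration algorithm that solves a C-MDP exactly through linear programs with $N+2$ rows, provided that state occupations vary across policies by at most a factor $\kappa$. The data affect its operation count only through $\log\kappa$. It requires neither strict feasibility nor a bound on the multipliers. Up to polynomial factors and a constant number of rows, such C-MDPs are no harder than linear programs with $N$ rows.

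Two questions remain. The first is whether a bound of the form $F(N)\,\mathrm{poly}(m)$ holds at a fixed discount factor for every initial distribution and every transition law. Corollary 2 gives this only when few states have very small initial probability. The second is whether the relaxation (4) has a simulation-based counterpart that could replace the multiplier recursion in actor–critic algorithms such as that of [2].
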